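# Atoms at the mode do not slow down sampling from attractive Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse spatial priors can be built by adding atoms at zero to a Gaussian Markov random field. The zeros then attract each other, as the spins of a ferromagnet do. We ask whether this attraction can cause a phase transition, and show that it cannot. If the precision matrix has nonpositive off-diagonal entries, then for all weights of the atoms the spectral gap of the single-site Gibbs sampler is at least that of the field without atoms. The result holds for every symmetric unimodal shrinkage factor and extends to non-Gaussian smoothing penalties. For Gaussian fields we deduce a randomised approximation scheme for the normalising constant, and a variance bound for the sticky Zig-Zag sampler with a positive excess switching rate that depends neither on the dimension nor on the stickiness. A second argument bounds the relaxation time of the zero set of the massless pinned free field by $5/4$ sweeps, in every dimension at least three and at every pinning strength. Both attractiveness and centring are needed: without either, mixing can take exponential time.

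## 1 Introduction

### 1.1 Overview

Bierkens, Grazzi, van der Meulen and Schauer (2023) introduced sticky samplers for measures on $\mathbb R^d$ of the form

$$\mu(dx)\propto e^{-\Psi(x)}\prod_{i=1}^d\nu_i(dx_i),\qquad \nu_i=\mathrm{Leb}+\kappa_i^{-1}\delta_0. \tag{1.1}$$

Their largest example (their Section 4.2) uses such a measure as a prior for an image. There $\Psi(x)=\frac12x'\Gamma x$ with $\Gamma=c_1\Lambda+c_2I$, where $\Lambda$ is the Laplacian of the pixel graph. The model $\alpha=\{i:x_i\ne0\}$ has law

$$\mu(\alpha)=\frac1Z\det(\Gamma_\alpha)^{-1/2}\prod_{i\in\alpha}\sqrt{2\pi}\,\kappa_i. \tag{1.2}$$

The purpose of this prior is to make zeros cluster, and (1.2) is indeed a ferromagnetic spin system with many-body interactions. Ising priors on $\alpha$, which serve the same purpose, have a well-known defect. Beyond a critical coupling, a small change of a hyperparameter moves the prior from nearly empty to nearly full models (Li and Zhang, 2010), and local samplers stall. This leads to the following question.

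*Can the atoms in the smoothing prior create a phase transition, or a bottleneck that the Gaussian field did not have?*

The answer is no, on every graph and for all parameters. For example, every Lipschitz function $f$ satisfies

$$\operatorname{Var}_\mu f\le\frac1{c_2}\,\mathbb E_\mu\sum_{i\in\alpha}(\partial_if)^2, \tag{1.3}$$

whatever the values of $c_1$ and $\kappa_1,\dots,\kappa_d$. This is the optimal Poincaré inequality of the Gaussian field, with the same constant, although $\mu$ is a mixture of $2^d$ mutually singular measures.

### 1.2 Related literature

The spectral gap of the Gibbs sampler is known exactly for Gaussian targets (Amit, 1996; see Caputo and Salez, 2024, for free fields). Ascolani, Lavenant and Zanella (2024) treat strongly log-concave targets. Guarantees for spike-and-slab posteriors, such as those of Yang, Wainwright and Jordan (2016) and Kumar et al. (2025), rest on sparsity and on conditions on the design.

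The closest results concern symmetric perturbations. On the line, an even unimodal factor does not increase the Poincaré constant of an even measure (Roustant, Barthe and Iooss, 2017). Barthe and Klartag (2019, Theorem 17) extend this to product measures, provided the perturbed measure is log-concave. Our base measure is not a product, and the perturbed measure is not log-concave.

Methods whose conclusions survive every linear tilt cannot give (1.3), because a tilt can make mixing exponentially slow (Proposition 3.1). This includes the approach of Bauerschmidt and Dagallier (2024) to ferromagnets, in which zero field is the worst case.

In statistical mechanics the prior is known as the $\delta$-pinned free field. Its equilibrium behaviour is well studied (Bolthausen and Velenik, 2001; Velenik, 2006). We know of no earlier spectral gap for lattices of dimension at least three that is uniform in both the volume and the pinning strength.

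Andrieu et al. (2021) and Lu and Wang (2022) give quantitative bounds for the Zig-Zag process with refreshment and without atoms. Eberle et al. (2025) analyse a lift of sticky Brownian motion on an interval.

### 1.3 Contributions

- We prove that symmetric unimodal factors, including atoms at zero, never reduce the spectral gap of the Gibbs sampler for an attractive centred Gaussian field. The bound is sharp.
- Under a mild bound on pairwise correlations, we bound the relaxation time on the space of models independently of the condition number.
- We bound the variance of sticky Zig-Zag averages, uniformly in $d$ and $\kappa$.
- We show that the hypotheses of attractiveness and centring cannot be dropped.

### 1.4 Outline

Section 2 states the results, Section 3 gives examples and counterexamples, and Section 4 discusses limitations. The proofs are in Appendices A–D.

### 1.5 Notation

We write $x_{-i}$ for $x$ without its $i$th coordinate, and $x[i:t]$ for $x$ with that coordinate replaced by $t$. "Increasing" means nondecreasing in each coordinate. Expectations and $L^2$ norms refer to the stationary law, and $\mathbb E_i=\mathbb E[\,\cdot\mid x_{-i}]$.

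A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse has nonnegative entries. For such a matrix $\Gamma$, we denote by $m\in(0,1]$ the smallest eigenvalue of $\big(\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}\big)_{ij}$.

## 2 Mixing for attractive targets

### 2.1 Comparison with the field without atoms

Call a nonzero measure on $\mathbb R$ *symmetric unimodal* if it equals $c\,\delta_0+g(t)\,dt$, where $c\ge0$ and $g\geq0$ is even, locally integrable and nonincreasing on $(0,\infty)$. Examples are the measures in (1.1), Lebesgue measure on a symmetric interval, and the Laplace and horseshoe priors.

**Assumption 2.1.** The function $\Psi\in C^2(\mathbb R^d)$ is even, and there are positive numbers $u_i,m_i,M_i$ such that, everywhere,

$$\partial_i\partial_j\Psi\le0\quad(i\ne j),\qquad \partial_i^2\Psi\le M_i,\qquad \sum_ju_j\,\partial_i\partial_j\Psi\ge m_iu_i.$$

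By diagonal dominance these conditions give $\nabla^2\Psi\succeq\operatorname{diag}(m_i)$. Hence the measures below have moments of all orders.

**Theorem 2.2.** *Let $\Psi$ satisfy Assumption 2.1, and let $\mu\propto e^{-\Psi}\prod_i\nu_i$ with each $\nu_i$ symmetric unimodal.*

*(a) For every $f\in L^2(\mu)$,*

$$\operatorname{Var}f\le\sum_i\frac{M_i}{m_i}\,\mathbb E\operatorname{Var}(f\mid x_{-i}).$$

*(b) If the $\nu_i$ are as in (1.1), with $\kappa_i\in(0,\infty]$, then for every Lipschitz $f$,*

$$\operatorname{Var}f\le\sum_i\frac1{m_i}\,\mathbb E\big[\mathbf 1_{x_i\ne0}(\partial_if)^2\big].$$

*Proof.* See Appendix A. ∎

Let $\Psi=\frac12x'\Gamma x$ with $\Gamma$ Stieltjes. Then the theorem holds with $M_i=\Gamma_{ii}$ and with any positive $m_i$ for which $D=\operatorname{diag}(m_i)\preceq\Gamma$. Indeed, take $u=(\Gamma-D)^{-1}\mathbf 1$ if $D\prec\Gamma$, and pass to the limit otherwise.

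In particular we may take $m_i=m\Gamma_{ii}$. Without atoms, both parts are then equalities for $f=\sum_i\Gamma_{ii}u_ix_i$, where $\Gamma u=m\operatorname{diag}(\Gamma)u$.

Bierkens et al. (2023, Section 3.1) compare their method with a Gibbs sampler on models. It picks $i$ uniformly and resamples $\mathbf 1_{i\in\alpha}$ using the exact Bayes factor. Its spectral gap is $1/(d\tau)$, where the relaxation time $\tau$, measured in sweeps, is the best constant in

$$\operatorname{Var}F(\alpha)\le\tau\sum_i\mathbb E\operatorname{Var}\big(F\mid\alpha\setminus\{i\}\big). \tag{2.1}$$

**Corollary 2.3.** *Let $\Psi=\frac12x'\Gamma x$ with $\Gamma$ Stieltjes.*

*(a) For all symmetric unimodal $\nu_i$, the random scan single-site Gibbs sampler for $\mu$ has spectral gap at least $m/d$. This is its exact gap when all $\nu_i$ are Lebesgue measure.*

*(b) For the measure (1.1), $\tau\le1/m$.*

*(c) A randomised algorithm approximates $Z$ in (1.2) to relative error $\varepsilon$, with probability at least $3/4$. The number of arithmetic operations is polynomial in $d$, $1/m$, $1/\varepsilon$ and $\max_i|\log(\kappa_i/\sqrt{\Gamma_{ii}})|$.*

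*Proof.* See Appendix A.3. ∎

### 2.2 A bound that ignores the condition number

For massless fields, $m$ tends to zero as the volume grows. The model $\alpha$ can nevertheless mix quickly. Let

$$\rho=\max_{i\ne j}\frac{(\Gamma^{-1})_{ij}}{\sqrt{(\Gamma^{-1})_{ii}(\Gamma^{-1})_{jj}}},\qquad s(\rho)=\frac1\rho\Big(\frac1{\sqrt{1-\rho^2}}-1\Big),\qquad s(0)=0.$$

Thus $\rho$ is the largest pairwise correlation of the field without atoms. One has $s(\rho)<1$ for $\rho\le0.839$.

**Theorem 2.4.** *Let $\Gamma$ be Stieltjes with $s(\rho)<1$. For all $\kappa_1,\dots,\kappa_d>0$, the law (1.2) satisfies*

$$\tau\le\frac1{1-s(\rho)},\qquad \operatorname{Var}|\alpha\cap S|\le\mathbb E|\alpha\cap S|\quad\text{for every }S\subset\{1,\dots,d\}.$$

*Proof.* See Appendix B. ∎

So, despite the attraction, the number of nonzero coordinates in any region is no more dispersed than a Poisson count.

### 2.3 The sticky Zig-Zag sampler

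We use the sampler of Bierkens et al. (2023) with speeds $|v_i|=\Gamma_{ii}^{-1/2}$ and a constant excess switching rate $\gamma>0$, as allowed in their Appendix A. An active coordinate moves with velocity $v_i$, and reverses it at rate $(v_i\partial_i\Psi)^++\gamma$. On hitting zero it freezes. It thaws at rate $\kappa_i|v_i|$ and resumes its previous velocity.

**Theorem 2.5.** *Let $\Psi=\frac12x'\Gamma x$ with $\Gamma$ Stieltjes, and let $X_t$ be the position of the stationary sampler for (1.1). There is an absolute constant $C$ such that, for all $F\in L^2(\mu)$ and $T>0$,*

$$\operatorname{Var}\Big(\frac1T\int_0^TF(X_t)\,dt\Big)\le\frac C{mT}\big(\gamma+\gamma^{-1}+m^{-1/2}\big)\operatorname{Var}_\mu F.$$

*Proof.* See Appendix C. ∎

The bound involves neither $d$ nor $\kappa$. It stays finite as $\kappa_i\to0$, even though each visit to zero then lasts arbitrarily long.

## 3 Examples

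### 3.1 The image prior

Let $\Gamma=c_1\Lambda+c_2I$ on a graph of maximum degree $\Delta$. Taking $u=\mathbf 1$ and $m_i=c_2$ in Theorem 2.2 gives (1.3). Also $m\ge c_2/(c_2+c_1\Delta)$. For the values $c_1=2$ and $c_2=0.1$ of Bierkens et al. (2023), we get $\tau\le81$ for every image size and every $\kappa$.

Suppose that all $\kappa_i$ equal $\kappa$, and put $p=\mathbb E|\alpha|/d$. Applying (2.1) to $F=|\alpha|$ gives

$$0\le\frac{\partial}{\partial\log\kappa}\log\frac p{1-p}=\frac{\operatorname{Var}|\alpha|}{d\,p(1-p)}\le\tau. \tag{3.1}$$

Hence the prior sparsity level has no jump, however large the graph. Corollary 2.3(c) provides the normalising constant that is needed to learn $(c_1,c_2,\kappa)$ from data.

Theorem 2.2 also covers edge-preserving priors

$$\Psi(x)=\sum_{i\sim j}V(x_i-x_j)+\tfrac12c_2|x|^2,$$

where $V$ is even and convex with bounded second derivative. Inequality (1.3) is unchanged. Letting $V(t)=c_1\sqrt{t^2+\varepsilon}$ with $\varepsilon\downarrow0$, it extends to the total variation penalty.

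### 3.2 The massless pinned free field

Let $\Gamma$ be the Laplacian on any finite subset of $\mathbb Z^k$, $k\ge3$, with zero boundary values. The ratio $(\Gamma^{-1})_{ij}/(\Gamma^{-1})_{jj}$ is the probability that simple random walk from $i$ hits $j$ before leaving the set. To hit $j$, the walk must first visit a neighbour of $j$. So this ratio is at most Pólya's return probability, which is below $0.341$ for $k\geq3$.

Thus $\rho<0.341$ and $s(\rho)<0.19$. Theorem 2.4 gives

$$1\le\tau\le5/4$$

for all domains and all pinning strengths, whether homogeneous or not. The lower bound follows from (2.1) with $F=\mathbf 1_{i\in\alpha}$. By (3.1), the limiting free energy has a Lipschitz derivative in $\log\kappa$. In particular there is no first-order transition.

### 3.3 Frustration and data

**Proposition 3.1.** *Let $d=2n$, and consider (1.1) with a common $\kappa$ in either of the following cases.*

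*(a) (Centred, not attractive.) Here $n$ is a power of two, $U$ is an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, and*

$$\Psi=\tfrac12x'\begin{pmatrix}I&\theta U\\ \theta U'&I\end{pmatrix}x,\qquad 1-\theta^2=2^{-24},\qquad\sqrt{2\pi}\,\kappa=2^{-6}.$$

*(b) (Attractive, not centred.) Here*

$$\Psi=\tfrac12x'\big(2I-\tfrac1d\mathbf 1\mathbf 1'\big)x-4\sum_ix_i,\qquad\sqrt\pi\,\kappa=e^{-8}.$$

*In both cases the spectrum of $\nabla^2\Psi$ does not depend on $n$, and $\tau\ge2^n/(2n)$. For the sticky Zig-Zag sampler with unit speeds and any $\gamma\ge0$, the function $F=\mathbf 1_{|\alpha|>n}$ satisfies*

$$\operatorname{Var}\Big(\frac1T\int_0^TF(X_t)\,dt\Big)\ge\tfrac12\operatorname{Var}_\mu F\qquad\text{for }T\le 2^n/(4n).$$

*Proof.* See Appendix D. ∎

Case (b) is a posterior of the image model on the complete graph, with constant observations.

## 4 Discussion

For Ising priors, phase transitions come from attraction. For centred Gaussian fields with atoms, attraction is what prevents them. Our results have three limitations.

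First, they concern centred targets, such as priors. They do not cover posteriors with general data, and Proposition 3.1(b) shows that they cannot.

Second, Theorem 2.5 needs $\gamma>0$. We do not treat the canonical rates, and we do not know whether the power $m^{-3/2}$ is optimal.

Third, Theorem 2.4 needs some restriction on $\rho$. For $d=2$, $\Gamma_{ii}=1$ and $\sqrt{2\pi}\kappa=\varepsilon=(1-\rho^2)^{1/4}$, the four models have weights $1,\varepsilon,\varepsilon,1$, so $\tau\ge1/(4\varepsilon)$. We leave open whether $\tau$ is bounded by a function of $\rho$ for every $\rho<1$.

## Appendix A: Details of Section 2.1

We use the FKG inequality in the following form (Karlin and Rinott, 1980). Suppose a probability measure has density $e^{-\Phi}$ with respect to a product of $\sigma$-finite measures on $\mathbb R$, and $\partial_i\partial_j\Phi\le0$ for $i\ne j$. Then increasing square integrable functions have nonnegative covariance.

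The conditional law of $x_i$ under $\mu$ has monotone likelihood ratio in $x_{-i}$. Hence $\mathbb E_i$ maps bounded increasing functions to bounded increasing functions.

### A.1 The Gibbs inequality

Symmetry and unimodality enter through the next lemma. Without the factor $\nu_i$, the expectation in it would vanish.

**Lemma A.1.** *If $F$ is a bounded increasing function of $x_{-i}$, then $\mathbb E[F\,\partial_i\Psi]\le0$.*

*Proof.* By the layer-cake formula, $\nu_i$ is a positive mixture of $\delta_0$ and of Lebesgue measures on intervals $(-t,t)$, with $0<t\le\infty$. By Fubini's theorem it suffices to treat each component.

Let $\mu^t$ be the probability measure proportional to $e^{-\Psi(x[i:t])}\prod_{j\ne i}\nu_j(dx_j)$, and let $Z_t$ be its normalising constant. The symmetry $x\mapsto-x$ gives $Z_t=Z_{-t}$.

The component $\delta_0$ contributes $Z_0\,\mu^0\big(F\,\partial_i\Psi(x[i:0])\big)$. The function $\partial_i\Psi(x[i:0])$ is odd and decreasing in $x_{-i}$, and $\mu^0$ is symmetric. So this contribution is nonpositive by FKG.

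For $t<\infty$, integration in $x_i$ shows that the interval contributes

$$Z_t\big(\mu^{-t}(F)-\mu^t(F)\big).$$

The density $d\mu^t/d\mu^{-t}=\exp\big(-\int_{-t}^t\partial_i\Psi\,dx_i\big)$ is increasing in $x_{-i}$. So this contribution is also nonpositive, by FKG under $\mu^{-t}$ and truncation. For $t=\infty$ the contribution is zero. ∎

*Proof of Theorem 2.2(a).* Put

$$\mathcal G=\sum_i\frac{M_i}{m_i}(I-\mathbb E_i),\qquad P_t=e^{-t\mathcal G},\qquad h(x)=\sum_im_iu_ix_i.$$

The operator $\mathcal G$ is bounded, self-adjoint and nonnegative on $L^2(\mu)$. We must show that $\mathcal G\ge1$ on centred functions.

Let $\mathcal K$ be the $L^2$ closure of the bounded increasing functions. It contains every increasing function in $L^2$. It is preserved by $P_t$, because $P_t$ is a mixture of products of the $\mathbb E_i$. Any two of its elements have nonnegative covariance.

Let $f$ be bounded and increasing. Both $f$ and $M_ix_i-\partial_i\Psi$ increase in $x_i$, so their covariance given $x_{-i}$ is nonnegative. Therefore

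$$M_i\,\mathbb E\big[f\,(x_i-\mathbb E_ix_i)\big]\ge\mathbb E[f\,\partial_i\Psi]-\mathbb E[(\mathbb E_if)\,\partial_i\Psi]\ge\mathbb E[f\,\partial_i\Psi],$$

where the last step is Lemma A.1. By Assumption 2.1, the function $u\cdot\nabla\Psi-h$ is odd and increasing. Multiplying by $u_i$, summing over $i$ and using FKG, we obtain

$$\langle f,\mathcal Gh\rangle\ge\mathbb E[f\,u\cdot\nabla\Psi]\ge\langle f,h\rangle. \tag{A.1}$$

By continuity, (A.1) holds for all $f\in\mathcal K$. Taking $f=P_th$ gives $\frac d{dt}\langle h,P_th\rangle\le-\langle h,P_th\rangle$. Hence $\langle h,P_th\rangle\le e^{-t}\|h\|^2$.

We pass from $h$ to general functions by the device of Newman (1980); see Nacu (2003) for a related use of monotonicity. Let $f$ be centred and Lipschitz. Choose $c$ so that both $ch+f$ and $ch-f$ are increasing. Then

$$0\le\langle ch+f,P_t(ch-f)\rangle=c^2\langle h,P_th\rangle-\langle f,P_tf\rangle.$$

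Thus $\langle f,P_tf\rangle=O(e^{-t})$, so the spectral measure of $f$ is carried by $[1,\infty)$. It follows that $\|f\|^2\le\langle f,\mathcal Gf\rangle$. Lipschitz functions are dense in $L^2(\mu)$, which completes the proof. ∎

### A.2 The Poincaré inequality

*Proof of Theorem 2.2(b).* Let $y=x+\sqrt\delta\,\xi$, where $\xi$ is an independent standard Gaussian vector and $0<\delta<\min_im_i$. The pair $(x,y)$ has potential $\Psi(x)+|x-y|^2/(2\delta)$, with Lebesgue reference measures for the $y_i$.

This potential satisfies Assumption 2.1 with the vector $(u,(1+\delta^2)u)$. The constants for the coordinate $x_i$ are $m_i-\delta$ and $M_i+1/\delta$. Apply part (a) to $f(x)$. The terms belonging to the $y_i$ vanish, so

$$\operatorname{Var}f\le\sum_i\frac{M_i+1/\delta}{m_i-\delta}\;\mathbb E\big(f(x)-f(x[i:\hat y_i])\big)^2,\qquad\hat y_i=y_i\mathbf 1_{|y_i|>t},\quad t=\delta^{2/5}.$$

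We split each expectation into three parts and let $\delta\to0$.

- On $\{x_i=0\}$ the contribution is $O\big(\delta\,\mathbb E[\xi_i^2;|\xi_i|>\delta^{-1/10}]\big)=o(\delta)$.
- Away from zero, $x_i$ has a density bounded by $\sqrt{M_i/2\pi}$. So the event $\{x_i\ne0,\ |y_i|\le t\}$ has probability $O(t)$. Since $x_i^2\le2t^2+2\delta\xi_i^2$ on this event, it contributes $O(t^3)+o(\delta)=o(\delta)$.
- On $\{x_i\ne0,\ |y_i|>t\}$, dominated convergence gives $\delta\,\mathbb E[\mathbf 1_{x_i\ne0}(\partial_if)^2]+o(\delta)$.

This proves (b). ∎

### A.3 Proof of Corollary 2.3

Part (a) is Theorem 2.2(a) with $m_i=m\Gamma_{ii}$, together with the equality case noted after the theorem.

For (b), note that $\alpha\setminus\{i\}$ is a function of $x_{-i}$. Hence $\mathbb E\operatorname{Var}(F\mid x_{-i})\le\mathbb E\operatorname{Var}(F\mid\alpha\setminus\{i\})$.

For (c), conditioning on $i\in\alpha$ or on $i\notin\alpha$ replaces $\nu_i$ by Lebesgue measure or by $\delta_0$. Both are symmetric unimodal, so (b) holds after any such conditioning. Every Bayes factor for adding $i$ lies between $\kappa_i\sqrt{2\pi/\Gamma_{ii}}$ and $m^{-1/2}$ times this number. Thus $\max_\alpha\log(1/\mu(\alpha))$ is polynomially bounded, and all the conditioned Gibbs samplers mix in polynomial time.

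Now use the reduction of Jerrum, Valiant and Vazirani (1986). Estimate the conditional inclusion probabilities one coordinate at a time, fixing each indicator at its empirically likelier value. The product of the estimates approximates $\mu(\alpha^*)$ for a single model $\alpha^*$, and (1.2) then gives $Z$. ∎

## Appendix B: Details of Section 2.2

The proof uses the discrete Bochner method of Boudou et al. (2006); Chen et al. (2025) give a related criterion. The new point is that the Stieltjes property bounds the total interaction in every model.

Write $\alpha+i$ for $\alpha\cup\{i\}$ and $\alpha-i$ for $\alpha\setminus\{i\}$. For distinct $i,j\notin\alpha$, set

$$B_i=\frac{\mu(\alpha+i)}{\mu(\alpha)},\qquad B_{ij}=\frac{\mu(\alpha+i+j)}{\mu(\alpha)}.$$

Let $K$ be the Schur complement of $\Gamma_\alpha$ in $\Gamma$. Put $r_{ij}=-K_{ij}/\sqrt{K_{ii}K_{jj}}$ for $i\ne j$, and $r_{ii}=0$. By (1.2),

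$$B_{ij}=B_iB_j(1+\Phi_{ij}),\qquad\Phi_{ij}=(1-r_{ij}^2)^{-1/2}-1.$$

**Step 1: the matrix $\Phi$ has largest eigenvalue at most $s=s(\rho)$.** Adding $k$ to $\alpha$ replaces $K_{ij}$ by $K_{ij}-K_{ik}K_{kj}/K_{kk}$. By induction, $K$ is Stieltjes and its entries decrease as $\alpha$ grows. Thus $r_{ij}$ is nonnegative and increases with $\alpha$.

When $\alpha^c=\{i,j\}$, the number $r_{ij}$ is the correlation of $x_i$ and $x_j$ in the field without atoms. Therefore $0\le r_{ij}\le\rho$ for every $\alpha$. By convexity, $0\le\Phi_{ij}\le s\,r_{ij}$. The matrix $I-(r_{ij})$ is positive definite, so $(r_{ij})$ has largest eigenvalue below one. The claim follows from the Perron–Frobenius theorem.

**Step 2: a Bochner identity.** For a function $G$ of the model, put $\nabla_iG=G(\alpha+i)-G(\alpha)$, $z_i=\nabla_iG$ and $z_{ij}=\nabla_i\nabla_jG$. Define

$$P=\sum_{i\in\alpha}z_i(\alpha-i),\qquad Q=\sum_{i\notin\alpha}B_iz_i(\alpha).$$

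The map $G\mapsto Q-P$ generates the irreducible reversible chain that adds $i$ at rate $B_i$ and deletes it at rate one. Below, sums run over indices outside $\alpha$. Re-indexing the sums over models gives

$$\begin{aligned}
\mathbb E[F(P-Q)]&=\mathbb E\sum_iB_iz_i\nabla_iF,\\
\mathbb EP^2&=\mathbb E\Big[\sum_iB_iz_i^2+\sum_{i\ne j}B_{ij}(z_i+z_{ij})(z_j+z_{ij})\Big],\\
\mathbb E[PQ]&=\mathbb E\sum_{i\ne j}B_{ij}z_i(z_j+z_{ij}).
\end{aligned}$$

Consequently,

$$\begin{aligned}
\mathbb E(P-Q)^2&=\mathbb E\Big[\sum_i(B_i+B_i^2)z_i^2+\sum_{i\ne j}B_{ij}z_{ij}^2-\sum_{i\ne j}\Phi_{ij}B_iz_iB_jz_j\Big]\\
&\ge\mathbb E\sum_iB_i\big(1+(1-s)B_i\big)z_i^2,
\end{aligned}$$

where the inequality uses Step 1.

**Step 3: conclusion.** Given a centred $F$, choose $G$ with $P-Q=F$. The first identity of Step 2, the last inequality and Cauchy–Schwarz yield

$$\operatorname{Var}F\le\mathbb E\sum_{i\notin\alpha}\frac{B_i}{1+(1-s)B_i}(\nabla_iF)^2. \tag{B.1}$$

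The sum on the right of (2.1) equals $\mathbb E\sum_{i\notin\alpha}\frac{B_i}{1+B_i}(\nabla_iF)^2$. Hence $\tau\le1/(1-s)$.

For $F=|\alpha\cap S|$, the right side of (B.1) is at most $\mathbb E\sum_{i\in S\setminus\alpha}B_i=\mathbb E|\alpha\cap S|$. ∎

## Appendix C: Details of Section 2.3

After rescaling the coordinates, we may assume that $\Gamma_{ii}=1$ and $v\in\{-1,1\}^d$. In stationarity $v$ is uniform and independent of $x$.

The test function $v\cdot\nabla\phi$ below is the usual one in hypocoercivity (Andrieu et al., 2021). We combine it with forward and backward martingales, following Lyons and Zheng (1988). This avoids any need to control the velocities stored by frozen coordinates.

### C.1 Test functions

Let $\mathcal C_0$ be the span of the products $\prod_i\psi_i(x_i)$, where each $\psi_i$ is continuous, compactly supported, and smooth on $(-\infty,0]$ and on $[0,\infty)$. Put $\mathcal C=e^{\Psi/2}\mathcal C_0$. For $\phi\in\mathcal C$ and $i\ne j$, set

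$$g_i=\mathbf 1_{x_i\ne0}\,\partial_i\phi,\qquad g_{ij}=\mathbf 1_{x_ix_j\ne0}\,\partial_i\partial_j\phi,\qquad \|g\|^2=\sum_i\|g_i\|^2.$$

Let $g_i^\pm(x_{-i})$ be the limits of $g_i$ as $x_i\to0^\pm$. Define $\mathcal L=\sum_i\mathcal L_i$, where

$$\mathcal L_i\phi=\begin{cases}\partial_ig_i-g_i\,\partial_i\Psi,&x_i\ne0,\\ \kappa_i(g_i^+-g_i^-),&x_i=0.\end{cases}$$

If $\chi$ is continuous and piecewise smooth in $x_i$, integration by parts on the two half-lines gives

$$\mathbb E[\chi\,\mathcal L_i\phi]=-\mathbb E[g_i\,\partial_i\chi]. \tag{C.1}$$

Finally, let

$$J_i=\mathbb E\big[|\partial_i\Psi|\,g_i^2\big]+\kappa_i\,\mathbb E\big[\mathbf 1_{x_i=0}\big((g_i^+)^2+(g_i^-)^2\big)\big].$$

**Lemma C.1.** *For $\phi\in\mathcal C$,*

$$\|g\|^2\le\frac{\|\mathcal L\phi\|^2}m,\qquad\sum_i\|\mathcal L_i\phi\|^2+\sum_{i\ne j}\|g_{ij}\|^2\le\frac{\|\mathcal L\phi\|^2}m,\qquad\sum_iJ_i\le\frac{10\,\|\mathcal L\phi\|^2}{m^{3/2}}.$$

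*Proof.* Theorem 2.2(b) and (C.1) give

$$m\operatorname{Var}\phi\le\|g\|^2\le(\operatorname{Var}\phi)^{1/2}\,\|\mathcal L\phi\|. \tag{C.2}$$

This proves the first bound.

For $i\ne j$ and $x_i\ne0$, we have $\partial_i\mathcal L_j\phi=\mathcal L_jg_i-\Gamma_{ij}g_j$. Two applications of (C.1) give

$$\mathbb E[\mathcal L_i\phi\,\mathcal L_j\phi]=\|g_{ij}\|^2+\Gamma_{ij}\mathbb E[g_ig_j].$$

Sum over $i\neq j$ and use $\Gamma-I\succeq-(1-m)I$. The left side of the second bound is then at most $\|\mathcal L\phi\|^2+(1-m)\|g\|^2\le\|\mathcal L\phi\|^2/m$.

For the third bound, let $\sigma=\operatorname{sign}x_i$. Away from $x_i=0$,

$$\partial_i(g_i^2e^{-\Psi})=\big(2g_i\mathcal L_i\phi+g_i^2\partial_i\Psi\big)e^{-\Psi}.$$

Multiplying by $\sigma$ and integrating gives

$$J_i=-2\,\mathbb E[\sigma g_i\mathcal L_i\phi]+2\,\mathbb E\big[(\sigma\partial_i\Psi)^-g_i^2\big]. \tag{C.3}$$

To bound the last term, condition on a model $\alpha\ni i$ and put $G=\Gamma_\alpha^{-1}$. Let $w_j=G_{ij}/G_{ii}$ for $j\in\alpha-i$, and $\partial_w=\sum_{j\in\alpha-i}w_j\partial_j$. Since $G\preceq m^{-1}I$ and $G_{ii}\ge1$, we have $|w|^2\le1/m$.

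The identity $x_i=\sum_{j\in\alpha}G_{ij}\partial_j\Psi$ gives

$$\partial_i\Psi=\frac{x_i}{G_{ii}}+\eta,\qquad\eta=-\partial_w\Psi,\qquad-\partial_w\eta=1-\frac1{G_{ii}}\in[0,1].$$

In particular $(\sigma\partial_i\Psi)^-\le|\eta|$.

Let $\beta=\eta/\sqrt{1+\eta^2}$, so that $|\eta|\le1+\eta\beta$ and $|\partial_w\beta|\le1$. The function $g_i$ is Lipschitz in the direction $w$, so we may integrate by parts in that direction:

$$\mathbb E[\eta\beta g_i^2\mid\alpha]=-\mathbb E[\partial_w(\beta g_i^2)\mid\alpha]\le\mathbb E\big[g_i^2+2|g_i\,\partial_wg_i|\;\big|\;\alpha\big].$$

Inserting this in (C.3) gives

$$J_i\le2\|g_i\|\,\|\mathcal L_i\phi\|+4\|g_i\|^2+4m^{-1/2}\|g_i\|\Big(\sum_{j\ne i}\|g_{ij}\|^2\Big)^{1/2}.$$

Sum over $i$, and use Cauchy–Schwarz and the first two bounds. ∎

**Lemma C.2.** *The space $\mathcal L\mathcal C$ is dense in the centred functions of $L^2(\mu)$.*

*Proof.* It suffices to show that $\mathcal L$ is essentially self-adjoint on $\mathcal C$. Indeed, by (C.2) the kernel of its closure contains only constants, and the closure of its range is the orthogonal complement of that kernel. We use the cut-off argument of Simader (1978).

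On $L^2(\prod_i\nu_i)$ we have $-e^{-\Psi/2}\mathcal Le^{\Psi/2}=H+W$, where

$$W=\sum_i\mathbf 1_{x_i\ne0}\Big(\tfrac14(\partial_i\Psi)^2-\tfrac12\Big)\ge-\frac d2,\qquad H=\sum_iH_i.$$

Here $H_i$ is the self-adjoint operator on $L^2(\nu_i)$ associated with the form $\int(\psi')^2dt$. Its domain is $H^1(\mathbb R)\cap H^2(\mathbb R\setminus\{0\})$, and the factors $\psi_i$ form a core for it. Tensor products of cores form a core for a sum of such operators (Reed and Simon, 1980, Theorem VIII.33). So $\mathcal C_0$ is a core for $H$.

Suppose that $\psi$ is orthogonal to $(H+W+d)\mathcal C_0$. Let $\zeta=\prod_i\zeta_0(x_i/R)$, where $\zeta_0$ is a smooth cut-off equal to one near zero. For $\chi\in\mathcal C_0$, orthogonality to $(H+W+d)(\zeta\chi)$ reads

$$\langle\zeta\psi,(H+W+d)\chi\rangle=\langle\psi,\,2\nabla\zeta\cdot\nabla\chi+\chi\Delta\zeta\rangle.$$

Hence $|\langle\zeta\psi,H\chi\rangle|\le C_R\|(1+H)^{1/2}\chi\|$. So $\zeta\psi$ lies in the form domain of $H$, for every $R$.

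The identity therefore extends, in the sense of forms, to $\chi=\zeta\psi$. After an integration by parts it becomes

$$\|H^{1/2}(\zeta\psi)\|^2+\langle(W+d)\zeta\psi,\zeta\psi\rangle=\big\||\nabla\zeta|\,\psi\big\|^2.$$

The right side tends to zero as $R\to\infty$, and $W+d\ge d/2$. Thus $\psi=0$. ∎

### C.2 Time reversal

The next lemma is the sticky version of the skew reversibility of the Zig-Zag process (Andrieu and Livingstone, 2021). Write $\lambda_i(x,v)=(v_i\partial_i\Psi)^++\gamma$.

**Lemma C.3.** *In stationarity, $(X_{T-t},-V_{T-t})_{0\le t\le T}$ has the law of $(X_t,V_t)_{0\le t\le T}$, up to the values at jump times. Reversal exchanges hits of zero with thaws.*

*Proof.* The rates are bounded along any path on $[0,T]$, so there are finitely many events. Fix the initial velocities, the initial frozen set and the sequence of event types. Parametrise the path by the initial active positions, the flip times and the thaw times. Its density is proportional to

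$$e^{-\Psi(X_0)}\prod_{i\text{ frozen at time }0}\kappa_i^{-1}\;\prod_{\text{thaws}}\kappa_i\;\prod_{\text{flips}}\lambda_i(X_t,V_{t-})\;\exp\Big(-\int_0^T\Big[\sum_{i\text{ active}}\lambda_i+\sum_{i\text{ frozen}}\kappa_i\Big]dt\Big).$$

This expression is invariant under reversal, for three reasons.

- We have $\sum_{\rm active}(v_i\partial_i\Psi)^+=\frac12\frac d{dt}\Psi(X_t)+\frac12\sum_{\rm active}|\partial_i\Psi|$. So $\Psi$ enters at the endpoints only through $\frac12\big(\Psi(X_0)+\Psi(X_T)\big)$.
- Each flip has the same rate in both directions.
- For each $i$, the number of thaws minus $\mathbf 1_{\{i\text{ frozen at time }0\}}$ equals the number of hits minus $\mathbf 1_{\{i\text{ frozen at time }T\}}$.

It remains to check the change of parameters. Each active stretch of a coordinate has a starting parameter (an initial position or a thaw time) and an ending parameter (a hit time or a final position). Given the flip times, these are related with slope $\pm1$. So the Jacobian has modulus one. ∎

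### C.3 Proof of Theorem 2.5

We begin with sums over flips. Let $k_i(x,v)$ be bounded, compactly supported, odd in $v_i$, and zero when $x_i=0$. Set

$$S=\sum_i\ \sum_{\text{flips of }i}k_i(X_t,V_{t-}),\qquad\bar\lambda_i=\gamma+\tfrac12|\partial_i\Psi|,\qquad N^2=T\sum_i\mathbb E[\bar\lambda_ik_i^2].$$

The compensator of $S$ is $\int_0^T\sum_i\lambda_i(X_t,V_t)k_i\,dt$. At a flip, $k_i(X_t,V_{t-})=-k_i(X_t,V_t)$. So by Lemma C.3 the compensator of $S$ in reversed time is $-\int_0^T\sum_i\lambda_i(X_t,-V_t)k_i\,dt$.

Each of the two compensated sums has $L^2$ norm $N$, because $k_i^2$ does not depend on $v_i$. Taking their half-sum and half-difference gives

$$\Big\|S-\frac12\int_0^T\sum_iv_i\,\partial_i\Psi\,k_i\,dt\Big\|\le N,\qquad\Big\|\int_0^T\sum_i\bar\lambda_ik_i\,dt\Big\|\le N. \tag{C.4}$$

Now take $\phi\in\mathcal C$ and follow $U=\sum_iv_ig_i(x)$ along the path. Each $g_j$ is continuous in $x_i$ for $j\ne i$. So $U_T-U_0$ is the sum of the following five contributions.

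1. **Diagonal drift.** This equals $\int_0^T\sum_i\mathbf 1_{x_i\ne0}\partial_ig_i\,dt$.

2. **Off-diagonal drift.** This equals $\int_0^T\sum_{i\ne j}v_iv_jg_{ij}\,dt$. Apply the second bound in (C.4) with $k_i=\bar\lambda_i^{-1}\sum_{j\ne i}v_iv_jg_{ij}$. The products $v_iv_j$ are orthonormal, so the squared norm of this contribution is at most $T\gamma^{-1}\sum_{i\ne j}\|g_{ij}\|^2$.

3. **Flips.** The jump is $k_i=-2v_ig_i$. By the first bound in (C.4), the jumps sum to $-\int_0^T\sum_ig_i\partial_i\Psi\,dt$, up to an error of squared norm at most $4T\big(\gamma\|g\|^2+\sum_iJ_i\big)$.

4. **Thaws.** The jump is $v_ig_i^{v_i}$. The compensator is $\int_0^T\sum_i\kappa_i\mathbf 1_{x_i=0}v_ig_i^{v_i}\,dt$, and the error has squared norm at most $T\sum_iJ_i$.

5. **Hits of zero.** The jump is $-v_ig_i^{-v_i}$. By Lemma C.3 the compensator in reversed time is $-\int_0^T\sum_i\kappa_i\mathbf 1_{x_i=0}v_ig_i^{-v_i}\,dt$. The error again has squared norm at most $T\sum_iJ_i$.

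For either sign of $v_i$, we have $v_i(g_i^{v_i}-g_i^{-v_i})=g_i^+-g_i^-$. Hence the integrals in items 1, 3, 4 and 5 add up to $\int_0^T\mathcal L\phi(X_t)\,dt$. Also $\|U_0\|=\|U_T\|=\|g\|$. Lemma C.1 now gives

$$\Big\|\int_0^T\mathcal L\phi(X_t)\,dt\Big\|^2\le\frac Cm\Big(1+T\big(\gamma+\gamma^{-1}+m^{-1/2}\big)\Big)\|\mathcal L\phi\|^2.$$

By stationarity, $\|\int_0^TF(X_t)\,dt\|\le T\|F\|$. So by Lemma C.2 we may replace $\mathcal L\phi$ by any centred $F\in L^2(\mu)$. This proves the theorem for $T\ge1$. For $T<1$ it follows directly from the bound $T\|F\|$. ∎

## Appendix D: Details of Section 3.3

Put $q(\alpha)=\mu(\alpha)/\mu(\emptyset)$. We first show that, in both cases, the full model has $q\ge1$ and

$$\sum_{|\alpha|=n}q(\alpha)\le2^{-n}. \tag{D.1}$$

In case (a), let $\Gamma=\nabla^2\Psi$. Suppose $\alpha$ has $n_1$ elements in the first block and $n_2$ in the second. Let $\sigma_l\in[0,1]$ be the singular values of the corresponding submatrix of $U$, so that $\sum_l\sigma_l^2=n_1n_2/n$. By concavity of the logarithm,

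$$\det\Gamma_\alpha=\prod_l(1-\theta^2\sigma_l^2)\ge(1-\theta^2)^{n_1n_2/n},$$

with equality for the full model. So the full model has $q=1$. If $|\alpha|=n$, then $n_1n_2/n\le n/4$ and $q(\alpha)\le2^{-6n}2^{3n}=2^{-3n}$. There are at most $4^n$ such models, which gives (D.1).

In case (b), let $t=|\alpha|/d$. Gaussian integration gives

$$q(\alpha)=\sqrt{\frac2{2-t}}\,\exp\Big(-8|\alpha|\,\frac{1-t}{2-t}\Big).$$

The full model has $q=\sqrt2$. The sum in (D.1) is at most $(2/\sqrt3)(4e^{-8/3})^n\le2^{-n}$.

Now let $F=\mathbf 1_{|\alpha|>n}$. Each of the sets $\{F=0\}$ and $\{F=1\}$ has total weight $q$ at least one. So (D.1) implies

$$\mu(|\alpha|=n)\le2^{1-n}\operatorname{Var}F.$$

The sum on the right of (2.1) is at most $n\,\mu(|\alpha|=n)$. Hence $\tau\ge2^n/(2n)$.

The sticky sampler enters $\{F=1\}$ only by a thaw from a model of size $n$. In stationarity such thaws occur at rate $n\kappa\,\mu(|\alpha|=n)$, and $\kappa\le1$. Therefore

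$$\operatorname{Cov}\big(F(X_0),F(X_t)\big)=\operatorname{Var}F-\mathbb P\big(F(X_0)=0,\,F(X_t)=1\big)\ge\big(1-2n\,2^{-n}t\big)\operatorname{Var}F.$$

For $t\le2^n/(4n)$ this is at least $\frac12\operatorname{Var}F$. Averaging over pairs of times in $[0,T]$ proves Proposition 3.1. ∎
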